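\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{A second moment determines the spectral support\\ of the GRU Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can, Krishnamurthy and Schwab found that the Jacobian eigenvalues of a large, randomly initialized gated recurrent unit (GRU) fill an explicit region $\{\cS(\lambda)\ge0\}$ of the complex plane. Their derivation passes through a $6N\times6N$ Dyson equation and four coupled nonlinear equations. We give a short and complete proof, under the same modelling assumptions, in which no self-consistent equation appears. We compute the second moment of the characteristic polynomial exactly, and show that it gives the typical size of that polynomial. The function $-\cS$ is then the determinant of a $2\times2$ quadratic form, and Jensen's inequality shows that the eigenvalues fill the whole region. The proof also yields the limiting eigenvalue distribution when both gates are active.
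\end{abstract}

\noindent\textbf{Keywords:} RNN, GRU, RMT, spectral support, second moment

\section{Introduction}

The state-to-state Jacobian of a recurrent neural network (RNN) describes how a small perturbation evolves over one time step. For the GRU \citep{Cho2014} at initialization, it is built from three Gaussian matrices, two of which are multiplied together, and from diagonal matrices that record the state of the gates. The main result of \citet[Theorem 1]{Can2020} is a formula for the support of its limiting eigenvalue distribution. Their conclusions about the spectral radius and marginal stability of the GRU are drawn from this formula.

The original derivation enlarges the Jacobian to size $3N$, doubles it to a Hermitian matrix, and applies the self-consistent Born approximation. This leaves four coupled equations, and the boundary of the support is found by sending two of the unknowns to zero. To make that route rigorous, one must still justify the approximation down to zero regularization, select the right solution, and show that the density has no holes inside the boundary.

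Here we work with a single scalar function, the mean of $|\det(\lambda-{\bf J})|^2$. We first show that the logarithm and the mean can be exchanged. One inequality for a single Gaussian matrix, used three times, is enough. We then compute the mean, which factorizes over neurons. A first-order expansion of the result produces $\cS$, and convexity rules out holes. Beyond basic analysis, the only outside facts used are Gaussian concentration, Wick's formula and Newton's inequalities.

\section{Prior work}

\citet{Ahmadian2015} derived the spectral support for a structured matrix plus one dressed random matrix, and \citet{Fioratti2026} applied their formula to gated networks at the zero fixed point. \citet{Krishnamurthy2022} carried the method of \citet{Can2020} over to continuous time. We know of no earlier rigorous proof for the full GRU Jacobian. \citet{Alt2024} use the Dyson equation to identify the support for a diagonal matrix plus a matrix with independent entries and a regular variance profile, but the reset gate makes the entries of the Jacobian dependent. \citet{Han2026} and \citet{Collins2026} treat polynomials in Gaussian matrices with scalar coefficients, whereas the coefficients here are diagonal matrices. Like us, \citet{Collins2026} locate the support by asking where the logarithmic potential can be harmonic. They answer this through the Dyson equation.

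The idea of reading an eigenvalue distribution from a second moment is not ours. It was proposed by \citet{Fyodorov2007}. The closest work is that of \citet{HanSong2026}, who carry it out for independent entries with very general variance profiles and a diagonal deformation. They use a fourth-moment bound, and for general profiles they evaluate the resulting permanent with the solution of the Dyson equation. The identity between second moments and permanents goes back to \citet{Godsil1981}. Comparing a Gaussian determinant with its second moment through concentration and small singular values is the strategy of \citet{Friedland2004} and \citet{Rudelson2016}. Our estimate of a coefficient by an infimum is a one-variable instance of the capacity method of \citet{Gurvits2008}. What we add is a form of the comparison that can be iterated through sums and products, a direct evaluation of the GRU second moment, and the two short arguments that extract the support from it.

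Section~\ref{sec:setup} fixes the model. Section~\ref{sec:theory} states the theorem and deduces it from four propositions, which are proved in Appendices~\ref{app:avg}--\ref{app:support}.

\section{Problem setup}\label{sec:setup}

A GRU with $N$ neurons and no input evolves according to
\begin{align*}
{\bf z}_t&=\sigma(\boldsymbol\zeta_t),\qquad \boldsymbol\zeta_t=U_z{\bf h}_{t-1}+{\bf b}_z, &&\text{update}\\
{\bf r}_t&=\sigma(\boldsymbol\xi_t),\qquad \boldsymbol\xi_t=U_r{\bf h}_{t-1}+{\bf b}_r, &&\text{reset}\\
{\bf y}_t&=U_h({\bf r}_t\odot{\bf h}_{t-1})+{\bf b}_h,\\
{\bf h}_t&={\bf z}_t\odot{\bf h}_{t-1}+(1-{\bf z}_t)\odot\phi({\bf y}_t),
\end{align*}
where $\sigma$ is the logistic function, $\phi=\tanh$, and the hidden state lies in $[-1,1]^N$. Call an $N\times N$ matrix \emph{Ginibre} if its entries are independent real $\mathcal N(0,1/N)$ variables. At initialization, $U_h=a_hU$, $U_r=a_rV$ and $U_z=a_zW$, where $U,V,W$ are independent Ginibre matrices and $a_h,a_r,a_z\ge0$.

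Fix $t$, and write $(\zeta,\xi,y,h)$ for the coordinates of $(\boldsymbol\zeta_t,\boldsymbol\xi_t,{\bf y}_t,{\bf h}_{t-1})$ at one neuron. Put $z=\sigma(\zeta)$, $z'=\sigma'(\zeta)$, $r=\sigma(\xi)$, $r'=\sigma'(\xi)$, and
\[
a=a_h(1-z)\phi'(y),\qquad b=a_r\,h\,r',\qquad c=a_z\,(h-\phi(y))\,z'.
\]
With a hat denoting the diagonal matrix of values over all neurons, the Jacobian is
\begin{equation}\label{eq:J}
{\bf J}=\frac{\partial{\bf h}_t}{\partial{\bf h}_{t-1}}=\hat z+\hat a\,U(\hat r+\hat b\,V)+\hat c\,W .
\end{equation}

\citet{Can2020} state their theorem under two modelling assumptions (see the footnote in their Section 4.2, and their Appendix A). We make the same two.
\begin{itemize}
\item[(A1)] \emph{Local chaos.} The state variables in \eqref{eq:J} are independent of $U,V,W$.
\item[(A2)] \emph{Mean-field limit.} The empirical law of $(\zeta,\xi,y,h)$ over the neurons converges weakly, in probability, to a fixed law. Under this law $\zeta,\xi,y$ are independent Gaussians, possibly constant, and $\xi$ is independent of $(\zeta,y,h)$.
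\end{itemize}
The last condition holds in the mean-field theory because $h$ is driven by the processes $\zeta$ and $y$ alone. We allow any dependence between $h$ and $(\zeta,y)$, so fixed points and time-dependent states are treated together.

By conditioning on the state variables and passing to almost surely convergent subsequences, we may take these variables to be deterministic. The values $(z_i,r_i,a_i,b_i,c_i)$, $1\le i\le N$, are then uniformly bounded, and their empirical law converges weakly.

\paragraph{Notation}
Brackets $\av{\cdot}$ average over the weights, and $\E$ averages over the mean-field law. We write $C_x=\E[x^2]$, with $C_{\phi'}=\E[\phi'(y)^2]$. The support of the law of $z$ is denoted by $\cZ$. It is either a single point of $(0,1)$ or the interval $[0,1]$. Throughout, $d=|\lambda-z|^2$, the symbol $\Delta$ is the Laplacian in $\lambda$, and $C$ is a constant independent of $N$.

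\section{Spectral theory for the GRU}\label{sec:theory}

\subsection{Spectral support for the Jacobian}

Let $\mu_N$ be the empirical eigenvalue distribution of ${\bf J}$. Following \citet{Can2020}, define
\begin{equation}\label{eq:S}
\cS(\lambda)=\rho^2\,\E\!\left[\frac{(1-z)^2}{|\lambda-z|^2}\right]+a_z^2\,\E\!\left[\frac{(z')^2(h-\phi(y))^2}{|\lambda-z|^2}\right]-1,
\qquad
\rho^2=a_h^2C_{\phi'}\left(C_r+a_r^2C_{r'}C_h\right).
\end{equation}
The value $+\infty$ is allowed, and a term with a vanishing numerator or prefactor counts as zero.

\begin{theorem}[Spectral support for GRU]\label{thm:main}
Under (A1) and (A2), $\mu_N$ converges weakly in probability to a deterministic probability measure $\mu$, whose support is $\Sigma=\{\cS\ge0\}\cup\cZ$. If $a_h>0$, then $\Sigma$ is the closure of $\{\cS\ge0\}$, and, with the possible exception of the two points $0$ and $1$,
\[
\Sigma=\{\lambda\in\mathbb C:\cS(\lambda)\ge0\},\qquad \partial\Sigma=\{\lambda\in\mathbb C:\cS(\lambda)=0\}.
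\]
\end{theorem}

The original statement does not mention the closure, but it is needed. At the zero fixed point with random update biases and $0<\rho<1$, we have $\cS=+\infty$ on $(0,1)$ and $\cS(1)=\rho^2-1<0$. The set $\{\cS\ge0\}$ is then not closed, while a support always is.

\subsection{The second moment determines the eigenvalue distribution}

The measure $\mu_N$ equals $\Delta\ell_N/4\pi$, where $\ell_N$ is the first of the two potentials
\[
\ell_N(\lambda)=\frac1N\log|\det(\lambda-{\bf J})|^2,\qquad
L_N(\lambda)=\frac1N\log\av{|\det(\lambda-{\bf J})|^2}.
\]
Potentials matter only almost everywhere, so we take $\lambda\notin\mathbb R$. Then $d\ge(\im\lambda)^2>0$.

\begin{proposition}[Self-averaging]\label{prop:avg}
For every $\lambda\notin\mathbb R$, we have $\av{|\ell_N(\lambda)-L_N(\lambda)|}\le14N^{-1/4}$.
\end{proposition}

Each neuron contributes one factor to the second moment. For $u,v\ge0$, this factor is
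\begin{equation}\label{eq:P}
P(s)=\Big(d+c^2v^2+\frac{a^2uv}{s}\Big)\big(1+b^2uvs\big)+r^2\big(a^2u^2+c^2uvs\big)=\frac{p_{-1}}{s}+p_0+p_1s,
\end{equation}
with nonnegative coefficients
\begin{equation}\label{eq:p}
p_{-1}=a^2uv,\qquad p_0=d+c^2v^2+a^2u^2(r^2+b^2v^2),\qquad p_1=uv\big[b^2(d+c^2v^2)+r^2c^2\big].
\end{equation}

\begin{proposition}[Limiting potential]\label{prop:limit}
For every $\lambda\notin\mathbb R$, $L_N(\lambda)$ converges to
\begin{equation}\label{eq:L}
L(\lambda)=\max_{u,v\ge0}F(u,v),\qquad F(u,v)=\inf_{s>0}\E[\log P(s)]-u^2-v^2 .
\end{equation}
The function $L$ is continuous off $\mathbb R$, and $2\log|\im\lambda|\le L_N(\lambda)\le C$ on bounded sets.
\end{proposition}

\subsection{The sign of $\cS$ determines the support}

The choice $u=v=0$ in \eqref{eq:L} gives $L^0(\lambda)=\E[\log|\lambda-z|^2]$, the potential of the law of $z$. The next two statements show that eigenvalues appear off the real axis exactly where another choice does better.

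\begin{proposition}[Threshold]\label{prop:threshold}
Let $\lambda\notin\mathbb R$. If $\cS(\lambda)\le0$, then $L(\lambda)=L^0(\lambda)$. If $\cS(\lambda)>0$, then $L(\lambda)>L^0(\lambda)$.
\end{proposition}

\begin{proposition}[No holes]\label{prop:holes}
If $\lambda_0\notin\mathbb R$ and $L(\lambda_0)>L^0(\lambda_0)$, then the mean of $L$ over every small circle centered at $\lambda_0$ is strictly larger than $L(\lambda_0)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:avg} and~\ref{prop:limit} and dominated convergence, $\av{\int_D|\ell_N-L|}\to0$ for every disk $D$. Hence $\int\psi\,d\mu_N\to\frac1{4\pi}\int L\,\Delta\psi$ in probability for every smooth, compactly supported $\psi$. In particular $\mu=\Delta L/4\pi$ is a nonnegative distribution, and so a measure.

Let $\Omega=\{\lambda\notin\mathbb R:\cS(\lambda)>0\}$, which is bounded. By Proposition~\ref{prop:threshold}, $L=L^0$ almost everywhere outside $\overline\Omega$. Thus $\mu$ agrees with the law of $z$ outside $\overline\Omega$, and the two have the same total mass. So $\mu$ is a probability measure and the convergence is weak. If $\mu$ vanished near a point of $\Omega$, the continuous function $L$ would be harmonic there, contrary to Propositions~\ref{prop:threshold} and~\ref{prop:holes}. Therefore $\Sigma=\overline\Omega\cup\cZ$.

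Off $\cZ$ the function $\cS$ is continuous, so $\cS\ge0$ on $\overline\Omega\setminus\cZ$. Conversely, let $\lambda\notin\cZ$ and $\cS(\lambda)\ge0$. Since $\cZ$ is convex, a small step toward its nearest point decreases every distance $|\lambda-z|$ and makes $\cS$ positive. By continuity, $\lambda\in\overline\Omega$. This proves $\Sigma=\{\cS\ge0\}\cup\cZ$.

Now let $a_h>0$, so that $\rho>0$. The variable $z$ is constant or has a positive continuous density on $(0,1)$. In both cases $\cS=+\infty$ on $\cZ\setminus\{0,1\}$, which gives the remaining claims about $\Sigma$. The set $\{\cS>0\}$ is open by Fatou's lemma, so it lies in the interior of $\Sigma$. A zero of $\cS$ lies on $\partial\Sigma$, because any increase of $|\im\lambda|$ makes $\cS$ negative.
\end{proof}

\section{Discussion}

The proof gives more than the support. The formula $\mu=\Delta L/4\pi$, with $L$ as in \eqref{eq:L}, describes the whole limiting distribution. This includes the case $a_r,a_z>0$, in which \citet{Can2020} found the Dyson equation intractable. As a check, take the zero fixed point with constant biases, where $b=c=0$ and $R=ar$ is constant. Then $L=\max_u\{\log(d+R^2u^2)-u^2\}$, which equals $\log R^2-1+d/R^2$ for $d\le R^2$. So $\mu$ is uniform on the disk $|\lambda-z|\le R$, in agreement with their Proposition~2.

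As in the original work, (A1) and (A2) are hypotheses, and we have not derived them from the recurrent dynamics. The theorem also concerns the limiting distribution only, so it does not exclude $o(N)$ outlying eigenvalues. Both are natural questions for further work.

\appendix

\section{Self-averaging: proof of Proposition~\ref{prop:avg}}\label{app:avg}

We begin with one Gaussian matrix. The bound does not depend on the deterministic matrices at all, and this is what allows us to iterate it.

\begin{lemma}\label{lem:one}
Let $G$ be Ginibre, let $Y,A,B$ be any complex $N\times N$ matrices, and put $f=|\det(Y+AGB)|^2$. Then $\av f\le e^{4N^{3/4}}\exp\av{\log f}$.
\end{lemma}

\begin{proof}
It suffices to treat invertible $A$ and $B$. The general case follows by taking $A+\epsilon$ and $B+\epsilon$, since $\av{f_\epsilon}\to\av f$ and, by Fatou's lemma, $\limsup\av{\log f_\epsilon}\le\av{\log f}$. Factoring out $A$ and $B$, we may then assume that $f=|\det M|^2$ with $M=Y+G$.

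Put $H_\eta=\log\det(MM^*+\eta^2)$, so that $\log f=H_0\le H_\eta$. The differential of $H_\eta$ is $\re\tr[2M^*(MM^*+\eta^2)^{-1}dM]$. The matrix multiplying $dM$ has singular values of the form $2x/(x^2+\eta^2)\le1/\eta$. So $H_\eta$ is a $(1/\eta)$-Lipschitz function of the standard Gaussian vector $\sqrt N\,G$. A $k$-Lipschitz function $H$ of such a vector satisfies $\log\av{e^H}\le\av H+k^2/2$ \citep[Theorem 5.5]{Boucheron2013}. Hence
\begin{equation}\label{eq:herbst}
\log\av f\le\av{H_\eta}+\frac1{2\eta^2}.
\end{equation}

To remove $\eta$, we bound $\partial_\eta H_\eta=2N\theta/\eta$, where $\theta=\frac{\eta^2}N\tr(MM^*+\eta^2)^{-1}$. Let $m_i$ be the rows of $M$, and set
\[
R_i=\Big(\eta^2+\sum_{j\ne i}m_j^*m_j\Big)^{-1},\qquad q_i=m_iR_im_i^*,\qquad \tau_i=\frac1N\tr R_i .
\]
The Schur complement formula gives $\theta=\frac1N\sum_i(1+q_i)^{-1}$. The inequality $R_i\ge(\eta^2+M^*M)^{-1}$ gives $\theta\le\eta^2\tau_i$ for each $i$.

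Fix all rows but the $i$th. Then $q_i$ is a nonnegative quadratic polynomial in the $i$th row of $G$. Its quadratic part is the entrywise real part $\re R_i$, which is positive definite with trace $N\tau_i$. Completing the square, we find for $x>0$ that
\[
\av{e^{-xq_i}}_i\le\det\Big(1+\frac{2x}N\re R_i\Big)^{-1/2}\le(2x\tau_i)^{-1/2},
\]
where $\av\cdot_i$ averages over that row. Integration against $e^{-x}dx$ gives $\av{(1+q_i)^{-1}}_i\le\sqrt{\pi/(2\tau_i)}$. Therefore
\[
\av\theta^{3/2}\le\av{\theta^{3/2}}\le\frac1N\sum_i\av{\frac{\eta\sqrt{\tau_i}}{1+q_i}}\le\eta\sqrt{\pi/2}.
\]
Integrating $2N\av\theta/\eta$ from zero, we get $\av{H_\eta-H_0}\le3(\pi/2)^{1/3}N\eta^{2/3}\le\frac72N\eta^{2/3}$. Insert this in \eqref{eq:herbst} and take $\eta=N^{-3/8}$.
\end{proof}

Now let $f=|\det(\lambda-{\bf J})|^2$. As a function of any one of $U,V,W$, with the other two fixed, it has the form required by Lemma~\ref{lem:one}. It is a nonnegative polynomial that is positive at $U=V=W=0$, so the logarithms of $f$ and of its partial averages are integrable.

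Write $\Gamma_Gf=\exp\av{\log f}_G$ for the geometric mean over one matrix $G$, and let a bar denote the average over some of the others. Jensen's inequality gives $\Gamma_Gf/\Gamma_G\bar f\le\av{f/\bar f}_G$. The bar average of the right side is $1$, so $\overline{\Gamma_Gf}\le\Gamma_G\bar f$. Together with the lemma this yields $\av{\bar f}_G\le k\,\Gamma_G\bar f$, where $k=e^{4N^{3/4}}$. We apply this three times:
\[
\av f\le k\,\Gamma_W\av f_{U,V}\le k^2\,\Gamma_W\Gamma_V\av f_U\le k^3\,\Gamma_W\Gamma_V\Gamma_Uf=k^3\exp\av{\log f}.
\]
Thus $X=N(\ell_N-L_N)$ has $\av X\ge-12N^{3/4}$, while $\av{X_+}\le\av{e^X}=1$. It follows that $\av{|X|}=2\av{X_+}-\av X\le14N^{3/4}$. \qed

\section{The second moment: proof of Proposition~\ref{prop:limit}}\label{app:moment}

\paragraph{Exact formula}
By the Schur complement formula, $\det(\lambda-{\bf J})$ is the determinant of
\[
M=\begin{pmatrix}\lambda-\hat z-\hat cW&\hat aU\\ \hat r+\hat bV&1\end{pmatrix},
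\]
which has independent entries. Index its rows and columns by $i$ and $i'=N+i$. Only the positions $(i,i)$, $(i',i)$ and $(i',i')$ have nonzero mean, and these form disjoint paths in the bipartite graph of rows and columns. Two distinct permutations differ along a cycle of that graph, so exactly one of them uses some centered entry. All cross terms in $\av{|\det M|^2}$ therefore vanish. What remains is the permanent $\per(T+T')$, where $T$ holds the squared moduli of the means and $T'$ holds the variances.

Let $\omega_1,\omega_2$ be independent circular complex Gaussians of variance $1/N$, and put
\[
X_i=c_i^2\omega_1+a_i^2\omega_2,\qquad X_{i'}=b_i^2\omega_1,\qquad Y_i=\bar\omega_1,\qquad Y_{i'}=\bar\omega_2 .
\]
Then $T'_{kl}=\av{X_kY_l}_\omega$. By Wick's formula, the permanent of a square submatrix of $T'$ is the mean of $\prod X_k\prod Y_l$, where $k$ runs over its rows and $l$ over its columns. Expand $\per(T+T')$ according to the positions at which $T$ is used. Each neuron has five options: none, $(i,i)$, $(i',i')$, both of these, or $(i',i)$. Hence
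\[
\av{|\det(\lambda-{\bf J})|^2}=\av{\prod_{i=1}^N\Big[(d_i+X_iY_i)(1+X_{i'}Y_{i'})+r_i^2X_iY_{i'}\Big]}_{\!\omega}.
\]
Set $v=|\omega_1|$, $u=|\omega_2|$ and $\omega_1\bar\omega_2=uvs$. The $i$th factor becomes $P^{(i)}(s)$, which is \eqref{eq:P} evaluated at neuron $i$. The phase $s$ is uniform on the unit circle and independent of $u,v$. Writing $\prod_iP^{(i)}(s)=\sum_{j=-N}^N\kappa_js^j$, we obtain
\begin{equation}\label{eq:exact}
e^{NL_N}=\int_0^\infty\!\!\int_0^\infty\kappa_0\;e^{-N(u^2+v^2)}\,4N^2uv\,du\,dv .
\end{equation}

\paragraph{The constant term}
By \eqref{eq:p},
\[
4p_{-1}p_1\le4\,(d+c^2v^2)\cdot a^2u^2(r^2+b^2v^2)\le p_0^2 ,
\]
so each polynomial $sP^{(i)}(s)$ has only real roots. A real-rooted polynomial with nonnegative coefficients has a log-concave coefficient sequence without internal zeros (Newton's inequalities). Since $\kappa_0\ge\prod_id_i>0$, the concave sequence $\log\kappa_j$ has a supporting line at $j=0$. In other words, some $s>0$ satisfies $\kappa_js^j\le\kappa_0$ for all $j$. Thus
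\[
\kappa_0\le\inf_{s>0}\prod_iP^{(i)}(s)\le(2N+1)\,\kappa_0 .
\]
Let $F_N$ be defined like $F$, with the average over neurons in place of $\E$. Then \eqref{eq:exact} equals $\iint e^{NF_N}\,4N^2uv\,du\,dv$ up to a factor of at most $2N+1$.

\paragraph{The limit}
We have $p_{\pm1}\le Cuv\,p_0$, with $C$ depending on $\lambda$ but not on $u,v$. For $s\ge K\ge1$, it follows that $P(K)\le P(s)+p_{-1}/K\le(1+Cuv/K)P(s)$. In the same way, $P(1/K)\le(1+Cuv/K)P(s)$ for $s\le1/K$. Hence
\begin{equation}\label{eq:trunc}
\text{restricting $s$ to $[1/K,K]$ changes $F_N$ and $F$ by at most $Cuv/K$.}
\end{equation}
On compact sets of $(u,v,s)$ with $s>0$, the function $\log P$ is uniformly continuous in these variables and the neuron variables together. So weak convergence and \eqref{eq:trunc} show that $F$ is continuous and that $F_N\to F$ locally uniformly. Taking $s=1$ gives $F_N\le C-(u^2+v^2)/2$, uniformly for bounded $\lambda$. Therefore $F$ attains its maximum, and Laplace's method gives $L_N\to\max F$.

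The same bound on $F_N$ gives $L_N\le C$, and $\kappa_0\ge\prod_id_i$ gives $L_N\ge2\log|\im\lambda|$. Finally, $P$ is affine in $d$ with nonnegative coefficients, so a change in $\lambda$ moves $\log P$ by no more than it moves $\log d$. Hence $L$ is continuous off $\mathbb R$. \qed

\section{The support: proofs of Propositions~\ref{prop:threshold} and~\ref{prop:holes}}\label{app:support}

\subsection{Threshold}

Put $\alpha=\E[a^2/d]$, $\beta=\E[b^2]$ and $\gamma=\E[c^2/d]$. By the independence in (A2), definition \eqref{eq:S} reads
\[
\cS=\alpha(C_r+\beta)+\gamma-1 .
\]
Formula \eqref{eq:P} has the form $P/d=(1+x_1)(1+x_2)+x_3$ with $x_1,x_2,x_3\ge0$. So $1+x\le P/d\le e^x$, where
\[
x=x_1+x_2+x_3=\frac{c^2v^2+a^2uv/s}{d}+b^2uvs+\frac{r^2(a^2u^2+c^2uvs)}{d}.
\]
Since $r$ is independent of $(z,a,c)$, we have $\E[x]=\alpha C_ru^2+\gamma v^2+uv\,[\alpha/s+(\beta+\gamma C_r)s]$. Therefore
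\[
\inf_{s>0}\E[x]-u^2-v^2=(\alpha C_r-1)u^2+2\sqrt{\alpha(\beta+\gamma C_r)}\,uv+(\gamma-1)v^2=:Q(u,v).
\]
The determinant of this quadratic form is
\[
(\alpha C_r-1)(\gamma-1)-\alpha(\beta+\gamma C_r)=-\cS .
\]

Suppose that $\cS\le0$. Then both diagonal coefficients of $Q$ are nonpositive and its determinant is nonnegative, so $Q\le0$. The bound $P/d\le e^x$ gives $F\le L^0+Q\le L^0=F(0,0)$. Hence $L=L^0$.

Suppose that $\cS>0$. Then $Q$ is indefinite. Its cross coefficient is nonnegative, so $Q$ is positive on some ray in the quadrant $u,v\ge0$. On this ray $Q$ is a positive multiple of $\epsilon=u^2+v^2$. For $s\in[1/K,K]$ we have $x\le CK\epsilon$, and $\log(P/d)\ge x-x^2/2$. With \eqref{eq:trunc}, this gives
\[
F-L^0\ge Q-CK^2\epsilon^2-C\epsilon/K .
\]
For $K=\epsilon^{-1/3}$ the error is $O(\epsilon^{4/3})$. So $F>L^0$ on the ray near the origin, and $L>L^0$. \qed

\subsection{No holes}

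We construct a strictly subharmonic function that touches $L$ from below at $\lambda_0$. Fix a maximizer $(u,v)$ in \eqref{eq:L} at $\lambda_0$, and put
\[
w=p_0-d=c^2v^2+a^2u^2(r^2+b^2v^2).
\]
Then $w>0$ with positive probability. Otherwise $au=0$ almost surely, because $r>0$. This would give $p_{-1}=0$, and letting $s\to0$ would give $L(\lambda_0)\le L^0(\lambda_0)$.

Next we choose random weights $\nu_{-1},\nu_0,\nu_1\ge0$, with sum $1$ and $\nu_0>0$, such that
\begin{equation}\label{eq:weights}
\E[\nu_1]=\E[\nu_{-1}],\qquad
L(\lambda_0)=\E\sum_j\nu_j\log\frac{p_j(\lambda_0)}{\nu_j}-u^2-v^2 .
\end{equation}
Terms with $\nu_j=0$ are omitted. If $p_1$ or $p_{-1}$ vanishes almost surely, the infimum in \eqref{eq:L} is $\E[\log p_0]$, and we take $\nu_0=1$. Otherwise $\E[\log P(s)]$ tends to infinity as $s\to0$ and as $s\to\infty$, so it has a minimizer $s_0$. We then take $\nu_j=p_js_0^j/P(s_0)$, evaluated at $\lambda_0$. The first identity in \eqref{eq:weights} says that the derivative vanishes at $s_0$, and the second follows from the first.

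For all $\lambda\notin\mathbb R$ and $s>0$, Jensen's inequality gives $\log P(s)\ge\sum_j\nu_j\log(p_j(\lambda)s^j/\nu_j)$. When we take expectations, $s$ drops out by \eqref{eq:weights}. Hence
\[
L(\lambda)-L(\lambda_0)\ge g(\lambda):=\E\sum_j\nu_j\log\frac{p_j(\lambda)}{p_j(\lambda_0)},\qquad g(\lambda_0)=0 .
\]
By \eqref{eq:p}, each $p_j$ has the form $A|\lambda-z|^2+B$, where $A,B\ge0$ do not depend on $\lambda$. Thus $\Delta\log p_j=4AB/p_j^2\ge0$. Since $A/p_j\le1/d$, the derivatives of $\log p_j$ are uniformly bounded near $\lambda_0$, and we may differentiate under $\E$. Keeping only the term $j=0$, we find
\[
\Delta g\ge4\,\E\left[\frac{\nu_0\,w}{(d+w)^2}\right]>0 .
\]
So $g$, and with it $L-L(\lambda_0)$, has a positive mean over every small circle centered at $\lambda_0$. \qed

\end{document}
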